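\documentclass[12pt, draftclsnofoot, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathsf{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\rms}[1]{\|#1\|_{\mathrm{rms}}}

\begin{document}

\title{\huge A Short Convergence Proof for Distributed Over-the-air Computing: The Zero-forcing Bound and a Corrected MMSE Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Distributed \emph{over-the-air computing} (AirComp) lets all devices in a network average their states in one transmission, at the price of an aggregation error. Lin, Gong, and Huang stated convergence bounds for distributed dual averaging over this interface, one for \emph{zero-forcing} (ZF) and one for \emph{minimum mean-squared error} (MMSE) beamforming. We give a short, self-contained analysis in their setting of convex objectives, unbiased subgradients with bounded second moment, and doubly stochastic weights with a spectral gap. Each device is compared directly with a \emph{leader} that already knows the subgradients of the current round. One distance estimate then covers both the optimization error and the network error, and no convergence theorem for centralized dual averaging is needed. The ZF bound is obtained in full, with its original step size and constant. The MMSE bound is false as printed, as we show by a three-device example. The same proof gives a corrected MMSE bound, which accounts for unequal errors among devices and for the distance of the iterates from the optimum. Neither correction can be omitted.
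\end{abstract}

\section{Introduction}
In distributed optimization, $K$ devices minimize the average of their local objectives by repeatedly exchanging states. Distributed \emph{over-the-air computing} (AirComp), proposed by Lin, Gong, and Huang \cite{lin}, completes each exchange in one step through simultaneous multicast beamforming. Their main result \cite[Theorem~1]{lin} bounds the expected suboptimality gap of distributed dual averaging after $N$ such rounds. The bound is of order $\log(N\sqrt K)/\sqrt N$ for \emph{zero-forcing} (ZF) beamforming, and it has an additional bias term for \emph{minimum mean-squared error} (MMSE) beamforming.

The standard route to such results is due to Duchi, Agarwal, and Wainwright \cite{duchi}. They first observe that the average dual variable follows the centralized method of Nesterov \cite{nesterov}. They next invoke the regret bound of that method, which is proved through the smoothness of the conjugate of the proximal function. They then transfer the bound to the devices and estimate the resulting deviations by splitting a sum at a cutoff that depends on $N$. This route was extended to noisy links by Saha \emph{et al.} \cite{saha}, whose decomposition is imported in \cite[Lemma~7]{lin}. The reduction to a centralized regret bound also underlies the treatment of biased gradients by Colin \emph{et al.} \cite{colin}; see \cite[Section~3.3]{yuan} for a recent account of the online case. Wan \emph{et al.} \cite[Lemma~11]{wan} showed that the factor $\log N$ can be removed from the deviation estimate.

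We dispense with the centralized algorithm by moving the reference point one round ahead. The resulting \emph{leader} has a regret bound that follows by telescoping. This is the be-the-leader argument of Kalai and Vempala \cite{kalai}, which is familiar in online learning \cite{mcmahan,joulani} and also appears in the decentralized exp-concave analysis of \cite{qiu}. Our other two ingredients, the Lipschitz property of the projection \cite{nesterov} and the mixing estimate \cite{duchi}, are classical as well. The simplification lies in how they are combined: measured against the leader, the current subgradient is just one more term that a device has not yet received. The three error sums in \cite[Lemma~7]{lin} thus become one. Our results are the following.

\begin{itemize}
\item \emph{A short proof of the ZF bound}: For convex objectives, an unbiased subgradient oracle with bounded second moment, and weights with a spectral gap, we prove the ZF bound of \cite{lin} for every device and every $N$. The argument uses no conjugate function, no quadratic regret term, and no cutoff round, and it imports no lemma. For $N\geq2$ it also replaces $20\log(N\sqrt K)$ by $17+3\log K$.

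\item \emph{A corrected MMSE bound}: Under the same assumptions, the same proof covers MMSE beamforming. It gives the printed bound whenever two steps taken without proof in \cite{lin} are valid, and a corrected bound in general. Examples within the AirComp model show that the printed bound is false and that both corrections are needed.
\end{itemize}

Section II describes the model, Section III presents the results, and Section IV concludes. The whole convergence proof is in Appendices \ref{app:leader}--\ref{app:main}.

\section{Overview of the System}
\subsection{System Model}
We use the model of \cite{lin} with $K\geq2$ devices and condition on the channel sequence. Norms are Euclidean, logarithms are natural, and $\rms{\mathbf v}=(\E\|\mathbf v\|^2)^{1/2}$. In round $n$, device $\ell$ normalizes its dual variable $\z_\ell(n)\in\mathbb R^D$ and multicasts it with a beamformer $\mathbf p_\ell$, where $\|\mathbf p_\ell\|^2\leq P_0$. The normalization uses the mean $M(n)$ and variance $V^2(n)$ of the coordinate average of $\z_\ell(n)$, which are common to all devices. With the round index omitted, device $k$ receives
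\begin{equation}\label{eq:rec}
\mathbf r_k=M\one+\frac1{K-1}\sum_{\ell\neq k}c_{\ell k}(\z_\ell-M\one)+\mathbf w_k,
\qquad c_{\ell k}=\frac{\mathbf h_{\ell k}^H\mathbf p_\ell}{\sqrt\eta}.
\end{equation}
Here $\mathbf h_{\ell k}$ is the channel vector, $\eta$ is the alignment factor, and the noise $\mathbf w_k\sim\mathcal{CN}\big(\mathbf 0,\frac{V^2\sigma^2}{(K-1)^2\eta}\mathbf I\big)$ is independent of the past. The ZF design makes every $c_{\ell k}$ equal to one. The MMSE design chooses $\{\mathbf p_\ell\}$ and $\eta$ to minimize
\begin{equation}\label{eq:design}
\sum_{\ell=1}^K\Big(\sum_{k\neq\ell}|c_{\ell k}-1|^2+\frac{\sigma^2}{\eta}\Big).
\end{equation}

The target of $\mathbf r_k$ is $\sum_\ell P_{k\ell}\z_\ell$, where $\mathbf P=(\one\one^T-\mathbf I)/(K-1)$ in \eqref{eq:rec}. As in \cite{lin}, the analysis allows any doubly stochastic $\mathbf P$. Let $\mathbf\Delta_k(n)$ be the real part of the error $\mathbf r_k-\sum_\ell P_{k\ell}\z_\ell$. Let $\MSE_k(n)$ be the mean squared norm of this error, and let $\MSE(n)=\sum_k\MSE_k(n)$. Under ZF the error is pure noise, so it has zero mean, is independent of the past, and has the same power at every device.

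Put $\J=\one\one^T/K$ and assume that the spectral norm $\lambda_2=\|\mathbf P-\J\|$ is less than one. For symmetric $\mathbf P$ this is the second largest eigenvalue in magnitude, as specified in \cite[Appendix~G]{lin}.

\subsection{Distributed Optimization and Performance Metric}
The devices seek a minimizer $\x^\star$ of $f=\frac1K\sum_kf_k$ over a closed convex set $\X\ni\mathbf 0$, where each $f_k$ is convex. The proximal function $\psi$ is differentiable, $1$-strongly convex and nonnegative on $\X$, with $\psi(\mathbf 0)=0$. It defines the projection
\[
\Pi(\z,a)=\arg\min_{\x\in\X}\{\langle\z,\x\rangle+\psi(\x)/a\}.
\]
Fix $\beta\in(0,1)$ and positive non-increasing step sizes $\alpha(n)$, and let $\W=(1-\beta)\mathbf I+\beta\mathbf P$. Rounds are numbered from one, with $\z_k(1)=\mathbf 0$. In round $n$, device $k$ computes $\x_k(n)=\Pi(\z_k(n),\alpha(n-1))$, draws a stochastic subgradient $\tilde\g_k(n)$ there, and updates
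\begin{equation}\label{eq:update}
\z_k(n+1)=(1-\beta)\z_k(n)+\beta\,\mathrm{Re}\,\mathbf r_k(n)+\tilde\g_k(n)=\sum_\ell W_{k\ell}\z_\ell(n)+\hat\g_k(n),
\end{equation}
where $\hat\g_k(n)=\tilde\g_k(n)+\beta\mathbf\Delta_k(n)$. Since $\x_k(1)=\mathbf 0$ for any value of $\alpha(0)$, we set $\alpha(0)=\alpha(1)$. As in \cite{duchi,saha}, performance is measured at the running average:
\[
\mathrm{Gap}_k(N)=\E\big[f(\hat\x_k(N))-f(\x^\star)\big],\qquad \hat\x_k(N)=\frac1N\sum_{n=1}^N\x_k(n).
\]

\section{Convergence of Distributed Optimization}
In this section, we introduce the leader, bound its distance from the devices, and deduce convergence. The usual oracle model is adopted throughout.

\begin{assumption}[Local Gradient Estimation]\label{as:oracle}
\emph{Queried at any $\x\in\X$, the oracle of device $k$ returns a vector whose conditional mean, given the past, lies in $\partial f_k(\x)$ and whose second moment is at most $\Omega^2$.}
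\end{assumption}

\subsection{Effects of AirComp Error}
The size and the spread of the error are described by
\begin{equation}\label{eq:xi}
\xi^2=\Omega^2+\frac{\beta^2\max_n\MSE(n)}K,\qquad
\kappa=\frac{\Omega^2+\beta^2\max_{k,n}\MSE_k(n)}{\xi^2},
\end{equation}
where the maxima range over the rounds of the run and $0<\xi<\infty$. The constant $\xi$ is that of \cite{lin}. The \emph{imbalance factor} $\kappa$ lies in $[1,K]$. It equals one when the devices have equal errors, and in particular under ZF. For any design,
\begin{equation}\label{eq:G}
\rms{\hat\g_k(n)}\leq\Omega+\beta\sqrt{\MSE_k(n)}\leq G:=\sqrt{2\kappa}\,\xi .
\end{equation}
By Assumption~\ref{as:oracle}, $f_k$ has a subgradient of norm at most $\Omega\leq\xi$ at every point of $\X$. Hence $f_k$ is $\xi$-Lipschitz on $\X$, and no separate continuity assumption is needed.\footnote{If the oracle condition is imposed only along the iterates, the proof is unchanged provided that the Lipschitz constant satisfies $L\leq\xi$. A relation of this kind is implicit in \cite{lin}, whose Lemma~7 contains $L$ while its Theorem~1 does not.}

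Define the \emph{leader} $\y(n)$ by
\begin{equation}\label{eq:leader}
\y(n)=\Pi(\bS(n),\alpha(n-1)),\qquad \bS(n)=\sum_{s=1}^n\bar\g(s),\qquad\bar\g(s)=\frac1K\sum_\ell\hat\g_\ell(s).
\end{equation}
The sum includes round $n$ itself. For this reason the following bound does not involve the size of the subgradients or of the errors.

\begin{lemma}[Regret of the Leader]\label{lem:leader}
\emph{For every realization, $\sum_{n=1}^N\langle\bar\g(n),\y(n)-\x^\star\rangle\leq\psi(\x^\star)/\alpha(N)$.}
\end{lemma}
\begin{proof}
See Appendix \ref{app:leader}.
\end{proof}

\begin{lemma}[Distance to the Leader]\label{lem:track}
\emph{Under Assumption~\ref{as:oracle}, for all $k$ and $n$,
\[
\rms{\x_k(n)-\y(n)}\leq\delta(n):=\frac{(5+\log K)\,G}{\beta(1-\lambda_2)}\,\alpha(n-1).
\]}
\end{lemma}
\begin{proof}
See Appendix \ref{app:track}.
\end{proof}

\subsection{Convergence Analysis}
The two lemmas and the subgradient inequality give the main result.

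\begin{theorem}[Convergence with Distributed AirComp]\label{th:main}
\emph{In the setting of Section II, let Assumption~\ref{as:oracle} hold, let $\psi(\x^\star)\leq R^2$ with $R>0$, and choose $\alpha(n)=\frac{R\sqrt{1-\lambda_2}}{4\xi\sqrt n}$. For every device $k$ and every $N\geq1$, ZF beamforming gives
\begin{equation}\label{eq:zf}
\mathrm{Gap}_k(N)\leq T(N):=\frac{20R\,\xi\log(N\sqrt K)}{\beta\sqrt N\sqrt{1-\lambda_2}},
\end{equation}
and MMSE beamforming, like any other design, gives
\begin{equation}\label{eq:mmse}
\mathrm{Gap}_k(N)\leq\kappa\,T(N)+\frac\beta N\sum_{n=1}^Nd(n)\sqrt{\frac{\MSE(n)}K},
\end{equation}
where $d(n)^2=\frac1K\sum_\ell\E\|\x_\ell(n)-\x^\star\|^2$. For $N\geq2$, both bounds remain true with $17+3\log K$ in place of $20\log(N\sqrt K)$.}
\end{theorem}
\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

Inequality \eqref{eq:zf} is exactly the ZF bound of \cite[Theorem~1]{lin}. In \eqref{eq:mmse}, $d(n)$ is at most the diameter of $\X$. The MMSE bound printed in \cite{lin} reads instead
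\begin{equation}\label{eq:printed}
\mathrm{Gap}_k(N)\leq T(N)+\frac{\|\x^\star\|}N\sum_{n=1}^N\sqrt{\frac{\MSE(n)}K}.
\end{equation}
Its derivation uses two steps that do not follow from the assumptions. The first bounds the error of each device by $\MSE(n)/K$, which gives $\kappa=1$. The second factors an expectation and asserts that the iterates are on average no farther from $\x^\star$ than the initial point, which gives
\[
\E\big[\|\mathbf\Delta_\ell(n)\|\,\|\x_\ell(n)-\x^\star\|\big]\leq\|\x^\star\|\,\E\|\mathbf\Delta_\ell(n)\|.
\]
Whenever these two statements hold, inserting them in \eqref{eq:bias} and \eqref{eq:final} below proves \eqref{eq:printed}. Likewise, \eqref{eq:mmse} implies \eqref{eq:printed} whenever $\kappa=1$ and $\beta d(n)\leq\|\x^\star\|$ for all $n$. We do not prove \eqref{eq:printed} without such conditions, because it is then false.

\begin{proposition}[Both Corrections Are Needed]\label{prop:counter}
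\emph{Consider the model \eqref{eq:rec} with optimal MMSE beamforming, under the hypotheses of Theorem~\ref{th:main}.
\begin{itemize}
\item[(a)] There is an instance with $K=3$, $\kappa=1$, and bounded $\MSE(n)$ in which $\mathrm{Gap}_k(N)\to\infty$ for every $k$. Thus \eqref{eq:printed} fails, even if $\|\x^\star\|$ is replaced by any constant.
\item[(b)] There are noiseless instances, with one device that receives no signal, in which \eqref{eq:mmse} fails if $\kappa$ is replaced by one.
\end{itemize}}
\end{proposition}
\begin{proof}
See Appendix \ref{app:counter}.
\end{proof}

In these examples, misalignment shrinks the received state toward $M(n)\one$. This mixes the coordinates of the accumulated subgradient and reverses the sign of one of them.

\section{Concluding Remarks}
Comparing each device with the leader reduces the convergence analysis of distributed AirComp to a telescoping sum and one distance estimate. This proves the ZF guarantee of \cite{lin} and a corrected MMSE guarantee. The correction supports the design conclusion drawn in \cite{lin}. Indeed, on an unbounded state space, the MMSE bias can cause divergence even when the AirComp error stays bounded.

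\appendix
\subsection{Proof of Lemma \ref{lem:leader}}\label{app:leader}
Let $F_0=0$ and $F_n(\x)=\langle\bS(n),\x\rangle+\psi(\x)/\alpha(n-1)$, so that $\y(n)$ minimizes $F_n$ on $\X$. Since $\psi\geq0$ and $\alpha$ is non-increasing, $F_n(\x)\geq F_{n-1}(\x)+\langle\bar\g(n),\x\rangle$ on $\X$. Taking $\x=\y(n)$ gives $\langle\bar\g(n),\y(n)\rangle\leq\min_\X F_n-\min_\X F_{n-1}$. Summing over $n$,
\[
\sum_{n=1}^N\langle\bar\g(n),\y(n)\rangle\leq F_N(\x^\star)\leq\sum_{n=1}^N\langle\bar\g(n),\x^\star\rangle+\frac{\psi(\x^\star)}{\alpha(N)}.
\]

\subsection{Proof of Lemma \ref{lem:track}}\label{app:track}
Let $\x=\Pi(\z,a)$ and $\y=\Pi(\bS,a)$. Strong convexity and the sum of the two first-order optimality conditions give
\[
\|\x-\y\|^2\leq\langle\nabla\psi(\x)-\nabla\psi(\y),\x-\y\rangle\leq a\langle\bS-\z,\x-\y\rangle .
\]
Hence $\|\x_k(n)-\y(n)\|\leq\alpha(n-1)\|\bS(n)-\z_k(n)\|$. By \eqref{eq:update} and \eqref{eq:leader},
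\[
\bS(n)-\z_k(n)=\bar\g(n)+\sum_{t=0}^{n-2}\sum_\ell[\J-\W^t]_{k\ell}\,\hat\g_\ell(n-1-t).
\]
Put $\gamma=\beta(1-\lambda_2)\leq1$. The matrix $\W$ fixes $\one$ and contracts the invariant subspace $\one^\perp$ by the factor $1-\gamma$, so $\|\J-\W^t\|\leq e^{-\gamma t}$. Each row of $\J-\W^t$ therefore has $\ell_1$-norm at most $\sqrt Ke^{-\gamma t}$. That norm is also at most $2$, since both matrices are stochastic. The triangle inequality and \eqref{eq:G} now give
\begin{align*}
\frac{\rms{\bS(n)-\z_k(n)}}G&\leq1+2\sum_{t\geq0}\min\{1,\sqrt Ke^{-\gamma t}\}\\
&\leq3+2\int_0^\infty\min\{1,\sqrt Ke^{-\gamma t}\}\,dt=3+\frac{2+\log K}\gamma\leq\frac{5+\log K}\gamma .
\end{align*}

\subsection{Proof of Theorem \ref{th:main}}\label{app:main}
Fix a round $n$ and omit its index. Since $f_\ell$ is $\xi$-Lipschitz and the conditional mean of $\tilde\g_\ell=\hat\g_\ell-\beta\mathbf\Delta_\ell$ is a subgradient at $\x_\ell$,
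\begin{align*}
\E[f_\ell(\x_k)-f_\ell(\x^\star)]&\leq\xi\,\E\|\x_k-\x_\ell\|+\E\langle\tilde\g_\ell,\x_\ell-\x^\star\rangle\\
&=\xi\,\E\|\x_k-\x_\ell\|+\E\langle\hat\g_\ell,\x_\ell-\y\rangle+\E\langle\hat\g_\ell,\y-\x^\star\rangle+\beta\,\E\langle\mathbf\Delta_\ell,\x^\star-\x_\ell\rangle .
\end{align*}
By Lemma~\ref{lem:track} and the Cauchy--Schwarz inequality, the first two terms total at most $(2\xi+G)\delta(n)$. Average over $\ell$ and $n$, applying the convexity of $f$ on the left and Lemma~\ref{lem:leader} to the third term. This yields
\[
\mathrm{Gap}_k(N)\leq\frac{R^2}{N\alpha(N)}+\frac{2\xi+G}N\sum_{n=1}^N\delta(n)+B,
\]
where
\begin{equation}\label{eq:bias}
B=\frac\beta{NK}\sum_{n=1}^N\sum_{\ell=1}^K\E\langle\mathbf\Delta_\ell(n),\x^\star-\x_\ell(n)\rangle .
\end{equation}
We have $(2\xi+G)G\leq5\kappa\xi^2$ and $\sum_{n=1}^N\alpha(n-1)\leq2\alpha(1)\sqrt N$. Substituting the step size gives
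\begin{equation}\label{eq:final}
\mathrm{Gap}_k(N)\leq\frac{\big[4\beta+\frac52\kappa(5+\log K)\big]R\,\xi}{\beta\sqrt N\sqrt{1-\lambda_2}}+B\leq\kappa\,\frac{(17+3\log K)R\,\xi}{\beta\sqrt N\sqrt{1-\lambda_2}}+B .
\end{equation}
Under ZF, $\kappa=1$, and $B=0$ because $\mathbf\Delta_\ell(n)$ has zero mean and is independent of $\x_\ell(n)$. For any design, the Cauchy--Schwarz inequality bounds $B$ by the last term of \eqref{eq:mmse}.

For $N,K\geq2$ we have $17+3\log K\leq20\log(N\sqrt K)$, since $17<27\log2$. For $N=1$, strong convexity at the minimizer $\mathbf 0$ of $\psi$ gives $\|\x^\star\|\leq\sqrt2R$, so $\mathrm{Gap}_k(1)=f(\mathbf 0)-f(\x^\star)\leq\sqrt2R\,\xi\leq T(1)$. This completes the proof.

\subsection{Proof of Proposition \ref{prop:counter}}\label{app:counter}
Both parts use
\[
D=2,\qquad\X=[0,\infty)\times(-\infty,0],\qquad\psi(\x)=\tfrac12\|\x\|^2,\qquad f_k(\x)=x^{(1)}-3x^{(2)}.
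\]
Then $\x^\star=\mathbf 0$, and we take $R=1$ and $\Omega^2=12$. The oracle returns $(1,-3)+\zeta_k(n)\one$, where the $\zeta_k(n)$ are independent uniform signs in (a) and zero in (b). The dual variables therefore do not depend on the step size.

Put $\bu_k(n)=\z_k(n)+(n-1)\one$. The gains $c_{\ell k}$ will be real. Induction on $n$ using \eqref{eq:rec} and \eqref{eq:update} then shows that $\E\langle\one,\bu_k(n)\rangle=0$, that $M(n)=-(n-1)$, and that
\begin{equation}\label{eq:u}
\bu_k(n+1)=(1-\beta)\bu_k(n)+\frac\beta{K-1}\sum_{\ell\neq k}c_{\ell k}\bu_\ell(n)+\beta\,\mathrm{Re}\,\mathbf w_k(n)+(2,-2)+\zeta_k(n)\one .
\end{equation}
Moreover, $f(\x_k(n))\geq x_k^{(1)}(n)\geq-\alpha(n-1)z_k^{(1)}(n)$. As $f$ is linear,
\begin{equation}\label{eq:lower}
\mathrm{Gap}_k(N)\geq\frac1N\sum_{n=1}^N\alpha(n-1)\big(n-1-\rms{\bu_k(n)}\big).
\end{equation}
The right side grows at least like $\sqrt N$ if $\rms{\bu_k(n)}$ is bounded and $\alpha(1)$ is bounded away from zero.

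\emph{Part (a).} Let $K=3$ and $P_0=\sigma^2>0$, and let the two outgoing channel vectors of each device be the standard basis of $\mathbb C^2$. With $\mathbf q_\ell=\mathbf p_\ell/\sqrt\eta$, the power constraint reads $\|\mathbf q_\ell\|^2\leq\sigma^2/\eta$. The objective \eqref{eq:design} is thus at least $\sum_\ell(\|\mathbf q_\ell-\one\|^2+\|\mathbf q_\ell\|^2)$, and its unique minimizer has $c_{\ell k}=1/2$ and $\sigma^2/\eta=1/2$.

By symmetry, all devices have the same statistics. In particular, $\kappa=1$ and $U(n)=\rms{\bu_k(n)}$ does not depend on $k$. Since $DV^2(n)\leq U(n)^2$, we have $\rms{\mathbf w_k(n)}\leq U(n)/\sqrt8$. Then \eqref{eq:u} gives
\[
U(n+1)\leq\Big(1-\frac\beta2+\frac\beta{\sqrt8}\Big)U(n)+\sqrt{10},
\]
so $U(n)$ is bounded. The error at device $k$ is $\mathbf w_k-\frac14\sum_{\ell\neq k}\bu_\ell$, so $\MSE(n)$ and $\xi$ are bounded too. This is also true if $\MSE(n)$ is evaluated by the closed form in \cite{lin}, which is a constant multiple of $V^2(n)$. Since $\lambda_2=1/2$, we have $T(N)\to0$, whereas \eqref{eq:lower} tends to infinity.

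\emph{Part (b).} Run $N\geq2$ rounds with $K=N^4$ and $\sigma=0$. Let $\mathbf h_{\ell1}=\mathbf 0$ for all $\ell\neq1$, and let the remaining outgoing channel vectors of each device be orthonormal. Every minimizer of \eqref{eq:design} has $c_{\ell1}=0$ and $c_{\ell k}=1$ for $k\neq1$. By \eqref{eq:u}, $\|\bu_1(n)\|\leq\sqrt8/\beta$ and $\|\bu_\ell(n)\|\leq\sqrt8\,n$ for all $\ell$. Only device $1$ has an error, so $\MSE(n)/K\leq8/N^2$. As $N\to\infty$, it follows that $\xi\to\Omega$, $\lambda_2\to0$, and $\max_{n\leq N}d(n)=O(\sqrt N)$. The right side of \eqref{eq:mmse}, with one in place of $\kappa$, therefore tends to zero, while $\mathrm{Gap}_1(N)\to\infty$ by \eqref{eq:lower}.

\end{document}
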